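\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,upgreek}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=black,linkcolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\Pr}{\mathbb{P}}

\title{A direct proof of consistency for mixtures\\ with an unknown number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of Miller's theorem that, in a finite mixture model with a prior on the number of components, the posterior is almost surely consistent up to relabeling at almost every parameter value.
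The existing proof passes to an identifiable auxiliary model and applies Doob's consistency theorem, whose usual proof rests on the Lusin--Souslin theorem.
We use neither the auxiliary model nor these two theorems.
Instead, we observe that the posterior given the entire data sequence is carried by the parameters that match its limiting frequencies, and that these are the finitely many relabelings of the true parameter.
Martingale convergence then finishes the proof.
Both the prior-almost-everywhere and the Lebesgue-almost-everywhere conclusions are obtained under the original hypotheses.
\end{abstract}

\noindent{\small MSC: 62G20, 62F15.}

\section{Introduction}

Posterior consistency for finite mixtures of unknown order requires very little, provided that a null set of true parameters may be excluded.
\citet{nobile1994} proved a result of this kind for component families with densities that are continuous in the parameter.
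\citet{miller2023} showed that measurability and finite mixture identifiability are all that is needed of the family, and gave conditions on the prior under which the excluded set is Lebesgue null.
His method has since been carried over to mixtures of experts \citep{bariletto2026}.

Miller's proof has two layers.
The first sorts the components lexicographically, constructs an identifiable model on the sorted parameters, and transfers consistency from that model back to the original one.
The second is the theorem of \citet{doob1949}, which supplies consistency of the identifiable model.
The hard part of that theorem is to express the parameter as a \emph{measurable} function of the infinite data sequence.
In the treatment on which the mixture result relies \citep[Section 4]{miller2018}, this is done with the Lusin--Souslin theorem on injective images of Borel sets.
One can vary the first layer, for instance by taking the mixing measure as the parameter, but any reduction to Doob's theorem retains the second.

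Here we remove both layers, by never constructing a function from data to parameters.
Consider the set of pairs $(\theta,x)$ such that the data sequence $x$ has the limiting frequencies prescribed by $\theta$.
Conditioning on the parameter shows that this set has probability one.
Conditioning on the data then shows that the posterior given $x$ is carried by the section at $x$.
This step does not require the section to be a single point, so there is no reason to sort the components.
The tools are the strong law of large numbers, martingale convergence, and the existence of regular conditional distributions, the last of which is already needed to state the theorem.

Several ingredients come from earlier work.
Combining the strong law with martingale convergence is Doob's idea, and the set of pairs above appears in \citet{miller2018}, who follows \citet[Theorem 1.3.2]{ghosh2003}.
The closest argument we know is that of \citet[Proposition 7.4]{choi2008}.
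They use such a set together with the posterior given the whole sequence, but they require each $x$ to match at most one $\theta$, and they invoke descriptive set theory to make the resulting map measurable.
Using conditional distributions to turn uniqueness into measurable dependence is familiar from \citet{yamada1971}; see \citet[Theorem 1.5]{kurtz2014} for an abstract version, and \citet[Section 2]{ahmad2010} for a related fact about measures on graphs.
Our contribution is to apply conditioning directly to the unidentified model.
The theorems themselves are Miller's, and they keep their limitations: the model must be correctly specified, and the excluded null set is not explicit.

Section~\ref{section:model} sets up the model, Section~\ref{section:results} states the two theorems, and Section~\ref{section:proofs} proves them.
Appendix~\ref{section:support} records the routine checks that the joint law and the posterior are well defined.

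\section{Model}
\label{section:model}

We adopt the setting and notation of \citet{miller2023}. Throughout, measurable means Borel measurable.
The sample space $\X$ is a measurable subset of a complete separable metric space, and the component distributions $F_v$ on $\X$ are indexed by a measurable set $\V\subseteq\R^D$.
For $k\geq 1$, put
\[
\Delta_k = \Big\{w\in(0,1]^k : \sum_{i=1}^k w_i = 1\Big\}, \qquad
\Theta_k = \Delta_k\times\V^k, \qquad
\Theta = \bigcup_{k=1}^\infty \Theta_k.
\]
(The endpoint $1$ is included only so that $\Delta_1=\{1\}$.)
A parameter $\theta=(w,v)\in\Theta_k$ has $k(\theta)=k$ components and determines the mixture $P_\theta=\sum_{i=1}^k w_iF_{v_i}$.
Given distributions $\pi$ on $\{1,2,\ldots\}$, $D_k$ on $\Delta_k$, and $G_k$ on $\V^k$, the Bayesian model is
\begin{equation}
\label{equation:model}
\begin{aligned}
K &\sim \pi,\\
\uptheta=(W,V) \mid K=k &\sim D_k\times G_k,\\
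X_1,X_2,\ldots\mid\uptheta &\sim P_\uptheta \text{ i.i.d.}
\end{aligned}
\end{equation}
For $\sigma$ in the symmetric group $S_k$, write $v_\sigma=(v_{\sigma_1},\ldots,v_{\sigma_k})$, and likewise $w_\sigma$.
We call $\theta[\sigma]=(w_\sigma,v_\sigma)$ a \emph{relabeling} of $\theta$.
Let $\lambda_{\Delta_k}$ be Lebesgue measure on $\Delta_k$ in the coordinates $w_1,\ldots,w_{k-1}$ (a unit mass when $k=1$), and let $\lambda_{\V^k}$ be Lebesgue measure on $\V^k$.

\subsection{Conditions}

\begin{condition}[Components]
\label{condition:components} ~
\begin{enumerate}
\item The map $v\mapsto F_v(A)$ is measurable whenever $A\subseteq\X$ is measurable.
\item If $(w,v),(w',v')\in\Theta$ determine the same mixture, then $\sum_i w_i\delta_{v_i}=\sum_i w_i'\delta_{v_i'}$, where $\delta$ denotes a point mass.
\end{enumerate}
\end{condition}

\begin{condition}[Prior]
\label{condition:prior}
The following hold for each $k\geq 1$.
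\begin{enumerate}
\item $\Pr(K=k)>0$.
\item Every measurable $D_k$-null set is $\lambda_{\Delta_k}$-null.
\item A measurable set $A\subseteq\V^k$ is $\lambda_{\V^k}$-null if $\Pr(V_\sigma\in A\mid K=k)=0$ for every $\sigma\in S_k$.
\item Given $K=k$, the points $V_1,\ldots,V_k$ are almost surely distinct.
\end{enumerate}
\end{condition}

\subsection{Examples}

Normal and Poisson families satisfy Condition~\ref{condition:components}.
Condition~\ref{condition:prior} holds when $\pi$ charges every $k$, each $D_k$ is Dirichlet, and each $G_k$ has an almost everywhere positive Lebesgue density.
See \citet[Section 2.2]{miller2023} for references and further examples.

\section{Main results}
\label{section:results}

Equip $\Theta$ with the metric $d_\Theta(\theta,\theta')$ that equals $\min\{\|\theta-\theta'\|,1\}$ when $k(\theta)=k(\theta')$ and equals $1$ otherwise, the norm being Euclidean.
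Closeness to $\theta_0\in\Theta_k$ up to relabeling is expressed by the open sets
\[
\tilde B(\theta_0,\varepsilon)=\big\{\theta\in\Theta : d_\Theta(\theta,\theta_0[\sigma])<\varepsilon \text{ for some } \sigma\in S_k\big\}.
\]
For each $n$, fix any regular conditional distribution of $\uptheta$ given $X_1,\ldots,X_n$ under Equation~\eqref{equation:model}.
All posterior probabilities below refer to these versions.

\begin{theorem}[{\citealp[Theorem 3.1]{miller2023}}]
\label{theorem:consistency}
Under Conditions~\ref{condition:components} and~\ref{condition:prior}(4), there is a measurable set $\Theta_*\subseteq\Theta$ of prior probability one with the following property.
If $\theta_0\in\Theta_*$ and $X_1,X_2,\ldots$ are i.i.d.\ from $P_{\theta_0}$, then almost surely, as $n\to\infty$,
\begin{align}
\Pr\big(\uptheta\in\tilde B(\theta_0,\varepsilon)\mid X_1,\ldots,X_n\big) &\longrightarrow 1 \quad\text{for every } \varepsilon>0, \label{equation:theta}\\
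\Pr\big(K=k(\theta_0)\mid X_1,\ldots,X_n\big) &\longrightarrow 1. \label{equation:K}
\end{align}
\end{theorem}

Let $\lambda$ be the measure on $\Theta$ whose restriction to each $\Theta_k$ is $\lambda_{\Delta_k}\times\lambda_{\V^k}$.

\begin{theorem}[{\citealp[Theorem 3.2]{miller2023}}]
\label{theorem:lebesgue}
Under Conditions~\ref{condition:components} and~\ref{condition:prior}, Theorem~\ref{theorem:consistency} holds with a set $\Theta_*$ whose complement is $\lambda$-null.
\end{theorem}

\section{Proofs}
\label{section:proofs}

Let $\Pi$ and $Q$ be the marginal laws of $\uptheta$ and $X=(X_1,X_2,\ldots)$ in Equation~\eqref{equation:model}, and let $P_\theta^\infty$ be the law of an i.i.d.\ sequence from $P_\theta$.
For $x\in\X^\infty$, write $\Pi_n(\cdot\mid x)$ for the posterior given $x_1,\ldots,x_n$, and let $\Pi_\infty(\cdot\mid x)$ be a regular conditional distribution of $\uptheta$ given $X=x$.
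If $E\subseteq\Theta\times\X^\infty$ is measurable, with sections $E_\theta=\{x:(\theta,x)\in E\}$ and $E^x=\{\theta:(\theta,x)\in E\}$, then conditioning on $\uptheta$ or on $X$ gives
\begin{equation}
\label{equation:two-ways}
\int P_\theta^\infty(E_\theta)\,d\Pi(\theta)=\Pr\big((\uptheta,X)\in E\big)=\int \Pi_\infty(E^x\mid x)\,dQ(x).
\end{equation}
We also use L\'evy's martingale convergence theorem \citep[Theorem 7.23]{kallenberg2002}: for any event $B$, $\Pr(B\mid X_1,\ldots,X_n)\to\Pr(B\mid X)$ almost surely.

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:consistency}}]
Let $\Theta^\circ$ be the open set of parameters $(w,v)\in\Theta$ in which the $v_i$ are distinct.
By Condition~\ref{condition:prior}(4), $\Pi(\Theta^\circ)=1$.
Choose a countable base $\cC$ for $\X$ that is closed under finite intersections, and a countable base $\cU$ for $\Theta$ that is closed under finite unions.

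\textit{Matching the frequencies.}
The set
\[
E=\Big\{(\theta,x)\in\Theta^\circ\times\X^\infty : \frac1n\sum_{i=1}^n \mathbf{1}(x_i\in A)\to P_\theta(A)\text{ for all }A\in\cC\Big\}
\]
is measurable by Condition~\ref{condition:components}(1), and the strong law of large numbers gives $P_\theta^\infty(E_\theta)=1$ for every $\theta\in\Theta^\circ$.
Any two points of a section $E^x$ are relabelings of each other.
Indeed, their mixtures agree on the generating $\pi$-system $\cC$ and are therefore equal.
By Condition~\ref{condition:components}(2) they have the same mixing measure $\sum_i w_i\delta_{v_i}$, and this determines the pairs $(w_i,v_i)$ up to order, because the $v_i$ are distinct and the $w_i$ are positive.

\textit{Conditioning on the data.}
Let $H$ be the measurable set of all $x\in\X^\infty$ such that
\begin{equation}
\label{equation:good}
\Pi_\infty(E^x\mid x)=1
\qquad\text{and}\qquad
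\Pi_n(U\mid x)\to\Pi_\infty(U\mid x)\ \text{ for all }U\in\cU.
\end{equation}
The first property holds $Q$-almost everywhere because the left side of Equation~\eqref{equation:two-ways} equals $1$.
So does the second, by L\'evy's theorem and the countability of $\cU$.
Hence $\int P_\theta^\infty(H)\,d\Pi(\theta)=Q(H)=1$, and so the measurable set
\begin{equation}
\label{equation:star}
\Theta_*=\{\theta\in\Theta^\circ : P_\theta^\infty(H)=1\}
\end{equation}
has prior probability one.

\textit{Concentration.}
Fix $\theta_0\in\Theta_*$, so that $P_{\theta_0}^\infty(H\cap E_{\theta_0})=1$. Take any $x\in H\cap E_{\theta_0}$ and any $\varepsilon>0$.
Since $\theta_0\in E^x$, the section $E^x$ consists of relabelings of $\theta_0$, so it is a finite subset of the open set $\tilde B(\theta_0,\varepsilon)$.
Thus $E^x\subseteq U\subseteq\tilde B(\theta_0,\varepsilon)$ for some $U\in\cU$, and Equation~\eqref{equation:good} yields
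\[
\Pi_n\big(\tilde B(\theta_0,\varepsilon)\mid x\big)\;\geq\;\Pi_n(U\mid x)\;\longrightarrow\;\Pi_\infty(U\mid x)\;\geq\;\Pi_\infty(E^x\mid x)=1.
\]
This is Equation~\eqref{equation:theta}.
It implies Equation~\eqref{equation:K}, because $\tilde B(\theta_0,1)\subseteq\Theta_{k(\theta_0)}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:lebesgue}}]
Take $\Theta_*$ from Equation~\eqref{equation:star}, fix $k$, and set
\[
N=\Theta_k\setminus\Theta_*, \qquad N^v=\{w:(w,v)\in N\}, \qquad A=\{v\in\V^k:\lambda_{\Delta_k}(N^v)>0\}.
\]
By Fubini's theorem, $A$ is measurable and it suffices to prove $\lambda_{\V^k}(A)=0$.

Since $\Pi(N)=0$, Condition~\ref{condition:prior}(1) gives $(D_k\times G_k)(N)=0$.
Hence $D_k(N^v)=0$ for $G_k$-almost every $v$, and Condition~\ref{condition:prior}(2) gives $G_k(A)=0$.

Relabeling preserves both $\Theta^\circ$ and $P_\theta$, so it preserves $N$; that is, $N^{v_\sigma}=\{w_\sigma:w\in N^v\}$ for $\sigma\in S_k$.
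In the coordinates $w_1,\ldots,w_{k-1}$, the map $w\mapsto w_\sigma$ is affine and invertible, so it and its inverse preserve $\lambda_{\Delta_k}$-null sets.
Thus $v_\sigma\in A$ if and only if $v\in A$.
Consequently $\Pr(V_\sigma\in A\mid K=k)=G_k(A)=0$ for every $\sigma$, and Condition~\ref{condition:prior}(3) gives $\lambda_{\V^k}(A)=0$.
\end{proof}

\appendix

\section{Supporting facts}
\label{section:support}

The following checks concern only the definitions of the model and the posterior. They make no use of identifiability.

\textit{The parameter space.}
The triangle inequality for $d_\Theta$ holds within each $\Theta_k$, where $d_\Theta$ is a truncated Euclidean metric. For three points not all in one $\Theta_k$, it holds because the sum of the two distances is at least $1$.
The map $\theta=(w,v)\mapsto(k(\theta),w,v,0,0,\ldots)$ identifies $\Theta$ with a Borel subset of $\R^\infty$, and identifies convergence in $d_\Theta$ with coordinatewise convergence.
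In particular, $\Theta$ has a countable base, as does $\X$.

\textit{The posteriors.}
A random element of a complete separable metric space, such as $\R^\infty$, has a regular conditional distribution given any sub-sigma-algebra \citep[Theorem 10.2.2]{dudley2002}.
For $\uptheta$, this distribution gives mass one to $\Theta$ outside a null set, on which we may replace it by $\Pi$.
Thus $\Pi_n$ exists for finite $n$ and for $n=\infty$ alike.

\textit{The joint law and Equation~\eqref{equation:two-ways}.}
For measurable $A\subseteq\X$, Condition~\ref{condition:components}(1) makes $\theta\mapsto P_\theta(A)=\sum_i w_iF_{v_i}(A)$ measurable on each $\Theta_k$, hence on $\Theta$.
For a measurable rectangle $E=B\times A_1\times\cdots\times A_m\times\X\times\X\times\cdots$, the two integrands in Equation~\eqref{equation:two-ways} are
\[
\mathbf{1}(\theta\in B)\prod_{i=1}^m P_\theta(A_i)
\qquad\text{and}\qquad
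\Pi_\infty(B\mid x)\prod_{i=1}^m\mathbf{1}(x_i\in A_i).
\]
These are measurable, and the two equalities hold by the definitions of the model and of $\Pi_\infty$.
The $\pi$--$\lambda$ theorem extends the measurability and the equalities to every measurable $E$.

\begin{thebibliography}{99}

\bibitem[Ahmad et~al.(2010)]{ahmad2010}
Ahmad, N., Kim, H.~K., and McCann, R.~J.
Extremal doubly stochastic measures and optimal transportation.
arXiv:1004.4147, 2010.

\bibitem[Bariletto et~al.(2026)]{bariletto2026}
Bariletto, N., Nguyen, H., Ho, N., and Rinaldo, A.
On Bayesian softmax-gated mixture-of-experts models.
arXiv:2604.20551, 2026.

\bibitem[Choi and Ramamoorthi(2008)]{choi2008}
Choi, T. and Ramamoorthi, R.~V.
Remarks on consistency of posterior distributions.
In \emph{Pushing the Limits of Contemporary Statistics: Contributions in Honor of Jayanta K. Ghosh}, IMS Collections 3, pages 170--186, 2008.

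\bibitem[Doob(1949)]{doob1949}
Doob, J.~L.
Application of the theory of martingales.
In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem[Dudley(2002)]{dudley2002}
Dudley, R.~M.
\emph{Real Analysis and Probability}.
Cambridge University Press, 2002.

\bibitem[Ghosh and Ramamoorthi(2003)]{ghosh2003}
Ghosh, J.~K. and Ramamoorthi, R.~V.
\emph{Bayesian Nonparametrics}.
Springer, 2003.

\bibitem[Kallenberg(2002)]{kallenberg2002}
Kallenberg, O.
\emph{Foundations of Modern Probability}, second edition.
Springer, 2002.

\bibitem[Kurtz(2014)]{kurtz2014}
Kurtz, T.~G.
Weak and strong solutions of general stochastic models.
\emph{Electronic Communications in Probability}, 19, 2014. arXiv:1305.6747.

\bibitem[Miller(2018)]{miller2018}
Miller, J.~W.
A detailed treatment of Doob's theorem.
arXiv:1801.03122, 2018.

\bibitem[Miller(2023)]{miller2023}
Miller, J.~W.
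Consistency of mixture models with a prior on the number of components.
\emph{Dependence Modeling}, 11, 2023. doi:10.1515/demo-2022-0150.
Numbering follows arXiv:2205.03384.

\bibitem[Nobile(1994)]{nobile1994}
Nobile, A.
\emph{Bayesian Analysis of Finite Mixture Distributions}.
PhD thesis, Carnegie Mellon University, 1994.

\bibitem[Yamada and Watanabe(1971)]{yamada1971}
Yamada, T. and Watanabe, S.
On the uniqueness of solutions of stochastic differential equations.
\emph{Journal of Mathematics of Kyoto University}, 11:155--167, 1971.

\end{thebibliography}

\end{document}
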